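# Trading Iterations for Policy Caches in Weakly Coupled Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A weakly coupled Markov decision problem (MDP) can be solved by iterating between its regions, or by having each region prepare a large cache of policies. This paper determines the rate at which one resource can be exchanged for the other. Suppose that every region has at most $d$ entrances and $d$ exits, that the effective horizon is $H=1/(1-\beta)$, and that the regions may report to a coordinator $r$ times. To obtain a policy within $\epsilon H$ of optimal, messages of size
$$\left(H\epsilon^{-2/r}/r\right)^{d/4}$$
are necessary and sufficient. For each fixed $d$, this holds up to logarithmic factors and a polynomial factor whose degree does not depend on $d$. The upper bound comes from a new caching algorithm. The lower bound is unconditional, and allows arbitrary messages, randomization and unlimited computation. At constant accuracy, caches of size $S$ divide the number of iterations by about $S^{4/d}$, and no other kind of message does essentially better.

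## 1 Introduction

Many large planning problems consist of regions that meet at only a few states. A robot moving through a building is the usual example: a room may be complicated inside, but the rest of the building affects it only through the values of its doorways. It is natural to give each region to a separate solver and to combine the results in a small problem over the doorways. The obstacle is that the right behavior in a region depends on the values of its exits, and these are known only when the whole problem has been solved.

There are two classical responses. The first is to iterate: guess the exit values, solve the regions, revise the guess, and repeat (Bertsekas & Tsitsiklis, 1989; Dean & Lin, 1995). Each report is short, but the standard guarantee requires a number of rounds proportional to the effective horizon $H$. The second is to have each region prepare a cache of policies that covers all possible exit values (Parr, 1998; Hauskrecht, Meuleau, Kaelbling, Dean, & Boutilier, 1998). One round then suffices, but the grid construction of such a cache uses $(H/\epsilon)^d$ policies for a region with $d$ exits.

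Parr called the second approach *complete decoupling*. He also proposed a middle course, *partial decoupling*, in which smaller caches are revised from time to time. This raises the question of how much iteration a cache of a given size can replace. One might hope that modest caches would always reduce $H$ rounds to a handful, or that some cleverer summary of a region would.

This paper answers the question in the worst case, over the range between the two extremes. The exchange rate has a simple explanation. A well-chosen cache of $S$ policies loses, on each crossing of a region, a fraction $\delta\approx S^{-2/d}$ of the *standard deviation* of the error in the guessed exit values. The squares of these standard deviations have a bounded sum along a trajectory, so $h$ crossings cost $\delta\sqrt h$ rather than $\delta h$. A few rounds therefore settle $1/\delta^2\approx S^{4/d}$ steps of the horizon.

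Conversely, a region that sends only $S$ bits cannot describe its exit probabilities to accuracy much better than $\delta$. The surrounding MDP can amplify a hidden bias of size $\delta$ in about $1/\delta^2$ steps, and use the outcome to select which hidden bias matters next. Each such stage forces another round. The main difficulty is that the selection must be carried through regions with very few exits. This is done by making the agent take part in an interactive proof.

## 2 Markov Decision Problems

An MDP has finitely many states and actions, a transition model $\mathcal T(s,a,s')$, rewards $R(s,a)\in[0,1]$ and a discount factor $\beta$. With $H=1/(1-\beta)$, all values lie in $[0,H]$. A policy $\mu$ is *$\epsilon$-accurate* if $V_\mu(s)\ge V^*(s)-\epsilon H$ at every state. Throughout, $d\ge2$, $H\ge2$ and $0<\epsilon\le1/10$. The symbol $\log$ denotes the base 2 logarithm, and $C$ denotes an absolute constant that may change between occurrences.

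The states are partitioned into regions. Each region $G$ has a declared *out-space*, a set of states outside $G$ that includes every outside state reachable from $G$ in one step. The union $\mathcal I$ of the out-spaces is the set of *connecting states*, and $G\cap\mathcal I$ is the *in-space* of $G$. The MDP has *coupling* $d$ if all in-spaces and out-spaces have at most $d$ states. The number and the size of the regions are unrestricted.

Let $\pi$ be a stationary, possibly randomized, policy for $G$. If the exits have values $V$, then the value of $s\in G$ is
$$f_\pi(s,V)=c_\pi(s)+\sum_j P_\pi(s,j)V(j).$$
Here $c_\pi(s)$ is the expected discounted reward collected before leaving, and $P_\pi(s,j)$ is the discounted probability of leaving through $j$. These probabilities sum to at most $\beta$. It is convenient to add a fictitious exit $0$, whose value is always $0$, and to give it the remaining probability. Then $P_\pi(s,\cdot)$ is a distribution. For a vector $g$ of exit values, $\mathrm{sd}_{\pi,s}(g)$ denotes the standard deviation of $g(j)$ under this distribution.

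For fixed $s$, the attainable pairs $(c_\pi(s),P_\pi(s,\cdot))$ form a polytope, namely a linear image of the region's polytope of discounted state-action frequencies (Puterman, 1994). The *high-level* operator
$$(\Phi V)(s)=\max_\pi f_\pi(s,V),\qquad s\in\mathcal I,$$
is a monotone $\beta$-contraction of $[0,H]^{\mathcal I}$. Its fixed point is the restriction of $V^*$ to $\mathcal I$ (Forestier & Varaiya, 1978; Hauskrecht et al., 1998). The following standard facts convert high-level values into a policy.

**Lemma 1** *Let $U\in[0,H]^{\mathcal I}$ and $e=\max_{s\in\mathcal I}|V^*(s)-U(s)|$. Let $\mu$ be the policy obtained by solving every region optimally with exit values $U$. Then $V^*-V_\mu\le 2He$ at every state. If $U\le\Phi U$, then $V^*-V_\mu\le e$ at every state.*

**Proof:** At every state, $f_\mu(s,U)=\max_\pi f_\pi(s,U)\ge V^*(s)-e$. Hence $f_\mu(s,V^*)\ge V^*(s)-2e$, and $V^*(s)-V_\mu(s)\le 2e+\beta\|V^*-V_\mu\|_\infty$. This gives the first claim. If $U\le\Phi U=f_\mu(\cdot,U)$, then monotonicity gives $V_\mu\ge U$ on $\mathcal I$. Thus $V_\mu(s)=f_\mu(s,V_\mu)\ge f_\mu(s,U)\ge V^*(s)-e$. ∎

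## 3 A Class of Decomposition Protocols

A lower bound on decoupling should not assume that regions are summarized by policies, so the following definition is very permissive. Every region has a solver, which alone knows the transitions and rewards of that region's states. The states, the partition, the out-spaces, $\beta$ and $\epsilon$ are public.

In each *round*, a coordinator sends arbitrary messages to the solvers, and each solver replies with a self-delimiting string of bits. After $r$ rounds the coordinator sends a final message, and each solver outputs an action for each of its states. The combined policy must be $\epsilon$-accurate with probability at least $2/3$. Computation, shared randomness and the coordinator's messages are free.

Complete decoupling is the case $r=1$. Value iteration with $\Phi$ is a protocol with very short replies and $r=O(H\log(1/\epsilon))$. Let $S(d,H,\epsilon,r)$ be the least bound on the length of a reply that permits an $r$-round protocol for all MDPs of coupling $d$. Put
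$$X=H\epsilon^{-2/r},\qquad \Lambda=\lceil\log(dH/\epsilon)\rceil .$$

**Theorem 1** *If $1\le r\le H/(12d\lceil\log X\rceil)$, then*
$$X^{-10}\left(\frac{X}{Cd\Lambda^2\,r}\right)^{d/4}\ \le\ S(d,H,\epsilon,r)\ \le\ \left(\frac{C\Lambda^6X}{r}\right)^{(d+3)/4}.$$

The upper bound is Theorem 2 below, and the lower bound is Theorem 3(a). For example, fix $d$, $\epsilon$ and $0\le a<1$, and allow $r=\lceil H^a\rceil$ rounds. As $H$ grows,
$$S=H^{(1-a)d/4+O(1)},$$
where the $O(1)$ term is bounded by an absolute constant.

Earlier work on caches gives constructions and error bounds in terms of how well a cache covers the exit values (Parr, 1998; Hauskrecht et al., 1998; Wen et al., 2020). Watanabe, van der Vegt, Junges, and Hasuo (2024) combine caches with iteration in a model checker. Classical polytope approximation (Dudley, 1974; Bronshtein & Ivanov, 1975) reduces the grid to roughly $(H/\epsilon)^{d/2}$ policies. None of these results determines how the size depends on the number of rounds. In decomposable convex optimization, Dong, Jiang, Lee, Padmanabhan, and Ye (2022) obtain a nearly linear total number of subproblem queries, made one at a time.

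The known lower bounds on rounds that are closest to this setting have a different scope. Salgia and Chi (2024) show that nearly $H$ rounds are needed by a particular class of federated Q-learning algorithms. Shihab (2026) obtains bounds from locality when machines talk only to their neighbors, a restriction that a coordinator removes. The multi-round bounds of Arjevani and Shamir (2015) restrict the form of the algorithm. Assadi, Karpov, and Zhang (2019) prove unconditional trade-offs for low-dimensional linear programs, in terms of the number of constraints rather than a horizon or an accuracy.

## 4 Partial Decoupling with Variance-Sensitive Caches

This section presents a protocol in which every reply is an ordinary policy cache, and the coordinator only solves high-level MDPs.

### 4.1 Building a Cache

A cache is built around a guess $U$ of the exit values. Its error should be small whenever the correction to $U$ is nearly constant on the exits that a policy is likely to use. The construction applies the projection idea of Dudley (1974) and Bronshtein and Ivanov (1975) in a family of weighted norms.

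**Lemma 2** *Fix a region, an entrance $s$, exit values $U\in[0,H]^d$, and $\delta,\tau\in(0,1]$. Let $K=\lceil\log(2H\sqrt{d+1}/\tau)\rceil$. There is a cache $\Pi$ of at most $(7(K+2))^{d+2}\delta^{-(d+1)/2}$ policies such that, for every policy $\pi$ and every $V\in[0,H]^d$,*
$$\max_{\pi'\in\Pi}f_{\pi'}(s,V)\ \ge\ f_\pi(s,V)-\delta\,\mathrm{sd}_{\pi,s}(V-U)-\tau/2 .$$

**Proof:** Number the exits $0,\dots,d$, adding unused ones if necessary. Let $Z$ be a $\sqrt{\delta/2}$-net of the Euclidean ball of radius 2 in $\mathbb R^{d+1}$. The usual volume argument allows $|Z|\le(7/\sqrt\delta)^{d+1}$. For every
$$w\in\{1,\tfrac12,\dots,2^{-K}\}^{d+1},\qquad \sigma\in\{\tau,2\tau,\dots,2^{K+1}\tau\},\qquad \zeta\in Z,$$
put into $\Pi$ a policy $\pi'$ that solves the following problem.

*Maximize:*
$$f_{\pi'}(s,U)-\frac\sigma2\sum_{j=0}^d\left(\frac{P_{\pi'}(s,j)}{w_j}-\zeta_j\right)^2. \tag{1}$$

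The number of triples $(w,\sigma,\zeta)$ is within the stated bound.

Now fix $\pi$ and $V$. Write $P=P_\pi(s,\cdot)$ and $g=V-U$, and let $\bar g$ and $\mathrm{sd}$ be the mean and standard deviation of $g$ under $P$. Let $w_j$ be the smallest permitted weight that is at least $\sqrt{P_j}$. Then $w_j^2\le4P_j+4^{-K}$. The vector $a_j=P_j/w_j$ has $\|a\|_2\le1$. The vector $y_j=w_j(g_j-\bar g)$ has
$$\|y\|_2^2\le4\,\mathrm{sd}^2+(d+1)4^{-K}(2H)^2\le4\,\mathrm{sd}^2+\tau^2 .$$
In particular $\|y\|_2\le3H$, so there is a smallest permitted $\sigma\ge\|y\|_2$. It satisfies $\sigma\le4\,\mathrm{sd}+2\tau$.

Put $b=y/\sigma$. Since $\|a+b\|_2\le2$, some $\zeta\in Z$ equals $a+b+e$ with $\|e\|_2^2\le\delta/2$. Let $\pi'$ be the policy cached for $(w,\sigma,\zeta)$, and put $x_j=(P_{\pi'}(s,j)-P_j)/w_j$. Comparing $\pi'$ with $\pi$ in (1) gives
$$f_{\pi'}(s,U)-f_\pi(s,U)\ge\frac\sigma2\left(\|x-b-e\|_2^2-\|b+e\|_2^2\right).$$
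Both exit distributions have total mass one. Changing $U$ to $V$ therefore adds $\sum_jx_jw_j(g_j-\bar g)=\sigma\langle x,b\rangle$ to the left side. Hence
$$f_{\pi'}(s,V)-f_\pi(s,V)\ge\frac\sigma2\left(\|x\|_2^2-2\langle x,e\rangle\right)\ge-\frac\sigma2\|e\|_2^2\ge-\delta\,\mathrm{sd}-\frac\tau2 .\qquad∎$$

Problem (1) is a convex quadratic program over the region's state-action frequencies. Each cached policy is thus computable in polynomial time, independently of the others.

A solver builds such a cache for each entrance. It reports the $d+1$ coefficients of each function $f_{\pi'}(s,\cdot)$, rounded down to multiples of $\tau/(2+2dH)$. Let $\widehat\Phi_U$ be the high-level operator that maximizes over the reported functions. It is a monotone $\beta$-contraction. For all $V\in[0,H]^{\mathcal I}$, $s\in\mathcal I$ and $\pi$,
$$0\le\widehat\Phi_UV\le\Phi V,\qquad(\widehat\Phi_UV)(s)\ge f_\pi(s,V)-\delta\,\mathrm{sd}_{\pi,s}(V-U)-\tau. \tag{2}$$

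### 4.2 Recentering the Caches

The next lemma controls the accumulation of the errors in (2). It is a version of the total variance argument used for sampled MDPs by Azar, Munos, and Kappen (2013).

Let $Q$ be a nonnegative square matrix with row sums at most $1-1/h$. Then $\Gamma=(I-Q)^{-1}$ is nonnegative and has row sums at most $h$. With products and roots taken coordinatewise, define
$$v_g=Q(g^2)-(Qg)^2,\qquad |g|_Q=\|\Gamma v_g\|_\infty^{1/2}.$$
Each coordinate of $\sqrt{v_g}$ is a standard deviation of $g$, with the missing probability placed on the value 0. Consequently $|\cdot|_Q$ is a seminorm.

**Lemma 3** *For every $g$, $\|\Gamma\sqrt{v_g}\|_\infty\le\sqrt h\,|g|_Q$. If $g,b\ge0$ and $g\le Qg+b$, then $\|g\|_\infty\le\|\Gamma b\|_\infty$ and $|g|_Q\le\sqrt2\,\|\Gamma b\|_\infty$.*

**Proof:** The first statement is the Cauchy–Schwarz inequality. For the second, multiplying $(I-Q)g\le b$ by $\Gamma$ gives $g\le\Gamma b$. Also $Qg\ge\max(g-b,0)$, so $(Qg)^2\ge g^2-2gb$. Thus $v_g\le(Q-I)(g^2)+2gb$, and $\Gamma v_g\le-g^2+2\|g\|_\infty\Gamma b$. ∎

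The algorithm works with a damped form of the high-level problem. For an *anchor* $W\in[0,H]^{\mathcal I}$ and $\kappa\in[0,1/2]$, let $V_W$ be the solution of
$$V_W=\kappa W+(1-\kappa)\Phi V_W .$$
The effective horizon $h$ of this problem is given by $1/h=\kappa+(1-\kappa)/H$. When $\kappa=0$, we have $h=H$ and $V_W=V^*$.

The following procedure uses $n$ rounds. It rebuilds the caches around each new estimate, much as variance-reduced value iteration recenters its samples (Sidford, Wang, Wu, Yang, & Ye, 2018).

```
recenter(W, κ, n):
    U = 0
    Repeat n times
        send U to the solvers and collect their caches for U
        U = the solution V of  V = κW + (1-κ) Φ̂_U V
    Return U
```

**Lemma 4** *If $\rho=3\delta\sqrt h\le1/2$, then the output $U$ of* recenter *satisfies $0\le V_W-U\le(\rho^n+4\tau)H$.*

**Proof:** Let $U_0=0,U_1,\dots$ be the iterates, and put $g_i=V_W-U_i$. Monotonicity and (2) give $g_i\ge0$. Let $\pi$ be optimal in every region for the exit values $V_W$, and let $Q=(1-\kappa)P_\pi$, restricted to $\mathcal I$. Its row sums are at most $1-1/h$.

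For any $g$, the definition of $v_g$ gives $v_g(s)\ge(1-\kappa)\,\mathrm{sd}_{\pi,s}(g)^2$. Subtracting the equation for $U_{i+1}$ from the equation for $V_W$ and applying (2) therefore yields
$$g_{i+1}\le Qg_{i+1}+b_{i+1},\qquad b_{i+1}=\delta\sqrt{v_{g_i-g_{i+1}}}+\tau .$$
Also $g_0=Qg_0+b_0$, where $b_0=\kappa W+(1-\kappa)c_\pi\ge0$.

Put $e_i=\|\Gamma b_i\|_\infty$, so that $e_0=\|V_W\|_\infty\le H$. Lemma 3 gives $\|g_i\|_\infty\le e_i$ and $|g_i|_Q\le\sqrt2e_i$. It also gives
$$e_{i+1}\le\delta\sqrt h\,|g_i-g_{i+1}|_Q+h\tau\le\frac{\sqrt2\rho}{3}(e_i+e_{i+1})+h\tau .$$
Since $\rho\le1/2$, rearranging gives $e_{i+1}\le\rho e_i+2h\tau$. Hence $e_n\le\rho^nH+4h\tau$, and $h\le H$. ∎

### 4.3 Shortening the Horizon

Small caches have $\delta\sqrt H>1$, so Lemma 4 does not apply to the undamped problem. In that case the coordinator solves a sequence of damped problems, each anchored at the previous answer. This outer loop is a variant of the $\kappa$-value iteration of Efroni, Dalal, Scherrer, and Mannor (2018).

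**Theorem 2** *For $1\le r\le H$, there is a deterministic $r$-round protocol that finds an $\epsilon$-accurate policy for every MDP of coupling $d$. Every reply describes a policy cache and has at most $(C\Lambda^6X/r)^{(d+3)/4}$ bits.*

**Proof:** Take $\tau=2^{-3\Lambda}$.

Suppose first that $r<15\Lambda^2$. Run recenter for $r$ rounds with $\kappa=0$ and $\delta=\epsilon^{1/r}/(6\sqrt H)$, so that $\rho=\epsilon^{1/r}/2$. By Lemma 4 the output $U$ is within $\epsilon H$ of $V^*$. By (2) it satisfies $U\le\Phi U$. Lemma 1 then gives an $\epsilon$-accurate policy.

Suppose next that $r\ge15\Lambda^2$. Put $h=15\Lambda^2H/r$, which lies in $[2,H]$. The corresponding $\kappa$ lies in $[0,1/h]$. Put $\delta=1/(6\sqrt h)$, so that $\rho=1/2$. Starting from $W=0$, replace $W$ by recenter$(W,\kappa,3\Lambda)$ a total of $\lceil4\Lambda H/h\rceil$ times. This takes at most $15\Lambda^2H/h=r$ rounds.

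Since $V_W-V^*=\kappa(W-V^*)+(1-\kappa)(\Phi V_W-\Phi V^*)$,
$$\|V_W-V^*\|_\infty\le\kappa h\,\|W-V^*\|_\infty\le\left(1-\frac h{2H}\right)\|W-V^*\|_\infty .$$
By Lemma 4, each call returns $V_W$ with error at most $5H2^{-3\Lambda}$. The final error is thus at most
$$He^{-2\Lambda}+\frac{2H}h\cdot5H2^{-3\Lambda}\le\frac\epsilon2,$$
and Lemma 1 again gives an $\epsilon$-accurate policy.

In both cases $\delta^{-2}\le540\Lambda^2X/r$, and $K=O(\Lambda)$ in Lemma 2. A region has at most $d$ entrances, and each reported function takes $O(d\Lambda)$ bits. A reply therefore has at most $(C\Lambda)^{d+3}(\Lambda^2X/r)^{(d+1)/4}$ bits. Since $X\ge r$, this is within the stated bound. ∎

The bound does not depend on the number of regions, their sizes, or how they are connected. When $r=1$ the caches are built for $U=0$, so they can be reused in any MDP with the same discount factor that contains the same region.

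## 5 The Limits of Decoupling

This section constructs MDPs that contain $r$ hidden tables. Choosing a good first action requires following a pointer through all of them.

### 5.1 Pointer Chasing

The starting point is a form of the pointer chasing bound of Nisan and Wigderson (1993). A proof is included because the exact number of rounds matters here.

Let $\mathcal C$ be a set of $N\ge2$ elements, two of which are $u^0$ and $u^1$. Player 0 holds $p_0\in\mathcal C$. For $1\le t<r$, player $t$ holds a function $F_t:\mathcal C\to\mathcal C$, and player $r$ holds $F_r:\mathcal C\to\{u^0,u^1\}$. The inputs are independent and uniform. Put $p_t=F_t(p_{t-1})$. In each of $r$ rounds, all players write simultaneously on a shared blackboard.

**Lemma 5** *If the players write at most $B$ bits in total, and $p_r$ can be guessed from the blackboard with probability at least $2/3$, then $B\ge N/(36r^2)$.*

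**Proof:** By averaging, assume that the protocol is deterministic. Let $Z_t$ consist of the first $t$ rounds and $p_0,\dots,p_{t-1}$. Fixing $Z_t$ imposes a separate condition on each input, so the inputs remain independent. Let $e_t$ be the expected total variation distance between the law of $p_t$ given $Z_t$ and the uniform law on its range. Then $e_0=0$.

Let $m$ be the message of player $t+1$ in round $t+1$. Given $Z_t$, the pointer $p_t$ and the other messages of that round depend only on the other players' inputs. So $p_t$ is conditionally independent of $m$, and the law of $F_{t+1}$ given $Z_{t+1}$ is its law given $(Z_t,m)$. Let $D(u)\in[0,1]$ be the distance of $F_{t+1}(u)$ from uniform under that law. Then
$$e_{t+1}=\mathbb E\,D(p_t)\le e_t+\frac1N\sum_u\mathbb E\,D(u).$$

The entries of $F_{t+1}$ are initially independent. By Pinsker's and Jensen's inequalities, the last term is at most $\sqrt{I(F_{t+1};Z_t,m)/N}$. The pair $(Z_t,m)$ is determined by the blackboard and the other inputs, and those inputs are independent of $F_{t+1}$. The mutual information is therefore at most $B$.

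It follows that $e_r\le r\sqrt{B/N}$. Any guess of $p_r$ from the blackboard succeeds with probability at most $1/2+e_r$. ∎

### 5.2 A Region as a Lookup Table

Pointers will be vectors with one entry per exit. The next lemma lets a region with $d$ exits single out one of many pointers, by a small margin.

**Lemma 6** *Let $M\ge1$ be an integer and $\delta=1/(16M^2)$. There is a set $\mathcal C\subseteq\{1,\dots,M\}^d$ of size $N\ge(M/8)^d/(d^2M^3)$ with the following property when $N\ge2$. There are distributions $P_u$ on $\{1,\dots,d\}$, for $u\in\mathcal C$, and a function $\alpha:\{1,\dots,M\}\to[0,1]$ such that, for every $p\in\mathcal C$, the quantity*
$$\sum_jP(j)\,\alpha(p[j])$$
*equals $1/2+\delta$ if $P=P_p$. It is at most $1/2-\delta$ if $P=P_u$ with $u\ne p$, or if $P$ is uniform.*

**Proof:** At most $2^d\binom{2d}d\le8^d$ integer vectors have $\ell_1$ norm at most $d$. A greedy choice thus gives at least $(M/8)^d$ vectors whose pairwise $\ell_1$ distances exceed $d$. Their squared Euclidean distances exceed $d$ as well. Keep the largest subset on which the sum $\sigma_1$ of the entries and the sum $\sigma_2$ of their squares are both constant. This loses a factor of at most $d^2M^3$.

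Put $P_u=u/\sigma_1$ and
$$\alpha(a)=\frac12+\frac1{2M}\left(a-\frac{\sigma_2}{\sigma_1}+\frac1{8M}\right).$$
This lies in $[0,1]$ because $1\le\sigma_2/\sigma_1\le M$. For $P=P_p$, the average is exactly $1/2+\delta$.

For $u\ne p$, we have $\langle u,p\rangle=\sigma_2-\|u-p\|_2^2/2\le\sigma_2-d/2$. The uniform distribution is $\bar u/\sigma_1$, where every entry of $\bar u$ is $\sigma_1/d$, and $\langle\bar u,p\rangle=\sigma_2-\|p-\bar u\|_2^2$. All members of $\mathcal C$ are at the same distance from $\bar u$. This distance is at least $\sqrt d/2$ because $N\ge2$.

In both cases $\sum_jP(j)p[j]\le\sigma_2/\sigma_1-d/(4\sigma_1)\le\sigma_2/\sigma_1-1/(4M)$, which gives the claim. ∎

### 5.3 Claims and Audits

The exits of a lookup region cannot record a whole pointer. They will record a short claim about it, and the agent will be asked to supply entries of the pointer when they are needed. Random checks make it unprofitable to lie. This uses the view of an MDP as a game against nature (Papadimitriou, 1985) and standard algebraic tools from interactive proofs (Lund, Fortnow, Karloff, & Nisan, 1992; Goldwasser, Kalai, & Rothblum, 2015).

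Let $\mathbb F$ be a field of size $q=2^\ell\ge M$, and identify $\{1,\dots,M\}$ with a subset of $\mathbb F$. A vector $u\in\mathbb F^d$ is encoded by a polynomial $\tilde u$ with $\tilde u(x^j)=u[j]$ at fixed distinct points $x^1,\dots,x^d$. Two encodings will be used, each with a parameter $k$.

- In the *univariate* encoding, $k=d$ and $\tilde u$ has degree less than $d$. This requires $q\ge d$.
- In the *multilinear* encoding, $k=\lceil\log d\rceil$ and the $x^j$ lie in $\{0,1\}^k$. The polynomial $\tilde u$ is multilinear on $\mathbb F^k$ and vanishes at the remaining points of $\{0,1\}^k$.

A *claim* about a vector $p$ is a pair $(x,y)$. It is *true* if $\tilde p(x)=y$.

**Lemma 7** *For each encoding there is an interaction between the agent and chance, called an audit, whose rules do not depend on $p$. It takes two claims $(x,y)$ and $(x^j,a)$, and either aborts or outputs one claim. If both inputs are true, the agent can ensure a true output. If either is false, a true claim is output with probability at most $k/q$, whatever the agent does. The audit takes at most $3k\ell+1$ steps, each with at most two successors.*

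**Proof:** Field elements are chosen or drawn one bit at a time.

In the univariate case, the agent names a vector $u$. The audit aborts unless $\tilde u(x)=y$ and $u[j]=a$. Otherwise it draws $\xi\in\mathbb F$ uniformly and outputs $(\xi,\tilde u(\xi))$. If the inputs are true, the agent can name $p$. If one is false, any $u$ that avoids an abort differs from $p$. Then $\tilde u$ and $\tilde p$ agree at fewer than $d$ points.

In the multilinear case, call the claims $(x,y)$ and $(x',y')$. For $i=1,\dots,k$, the agent names two slopes $s,s'\in\mathbb F$, and then $\xi\in\mathbb F$ is drawn uniformly. The claims are updated by
$$y\leftarrow y+s(\xi-x_i),\qquad y'\leftarrow y'+s'(\xi-x_i'),\qquad x_i\leftarrow\xi,\qquad x_i'\leftarrow\xi .$$
At the end $x=x'$. The audit aborts if $y\ne y'$, and outputs $(x,y)$ otherwise.

Since $\tilde p$ is affine in each variable, the correct slopes keep true claims true. For a false claim, the agent's affine function of $\xi$ differs from the correct one at $\xi=x_i$, so the two agree at no more than one point. A false claim thus stays false through all $k$ updates, except with probability at most $k/q$. If it stays false, the audit aborts or outputs a false claim. ∎

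### 5.4 The Hard MDP

Fix an encoding, an odd integer $A$ with $\lambda=Ak/q\le1$, and pointer chasing inputs over the set $\mathcal C$ of Lemma 6. Every play of the MDP ends in a win or a loss. For $0\le t\le r$ there are *claim states* $(t,z,v)$, which assert that $\tilde p_t(z)=v$.

The start state has two actions. For a fixed $j$ with $u^0[j]\ne u^1[j]$, they lead to $(r,x^j,u^0[j])$ and $(r,x^j,u^1[j])$. Exactly one of these claims is true. A claim state of level 0 leads to a win if it is true, and to a loss otherwise.

A claim state $(t,z,v)$ with $t\ge1$ begins the following *test*.

1. The agent chooses $y\in\mathbb F$. The *running claim*, which concerns $p_{t-1}$, is set to $(0,y)$.
2. The following *pass* is repeated $A$ times.
   - At a *lookup state*, the agent chooses an action $u\in\mathcal C$. If the encoding of $F_t(u)$ has value $v$ at $z$, an exit $j$ is drawn from $P_u$. Otherwise $j$ is uniform.
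   - The agent names $a\in\{1,\dots,M\}$, supposedly $p_{t-1}[j]$. A coin with probability $\alpha(a)$ of heads is tossed.
   - The running claim and $(x^j,a)$ are audited. The output becomes the running claim. An abort causes immediate *rejection*.
3. Let $(x,y)$ be the final running claim. If more than $A/2$ coins were heads, play moves to $(t-1,x,y)$. Otherwise it moves there with probability $\lambda$ and is rejected with probability $1-\lambda$.

Rejection at level $t$ leads to a win with probability $\varphi_{t-1}$, and to a loss otherwise. To define these numbers, put
$$m_\pm=\Pr[\mathrm{Bin}(A,\tfrac12\pm\delta)>A/2],\qquad\theta_\pm=\lambda+(1-\lambda)m_\pm .$$
Starting from $\varphi_0=0$ and $\gamma_0=1$, let
$$\varphi_t=\varphi_{t-1}+\theta_-\gamma_{t-1},\qquad\gamma_t=(\theta_+-\theta_-)\gamma_{t-1}.$$
These numbers are nonnegative, satisfy $\varphi_t+\gamma_t\le1$, and do not depend on the inputs.

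**Lemma 8** *The optimal probability of winning from a claim state of level $t$ is exactly $\varphi_t+\gamma_t$ if the claim is true. It is at most $\varphi_t$ if the claim is false.*

**Proof:** This is clear for $t=0$. Let $t\ge1$ and write $p=p_{t-1}$. Say that the test *succeeds* if it ends at a true claim of level $t-1$. By induction, success is worth $\varphi_{t-1}+\gamma_{t-1}$, rejection is worth $\varphi_{t-1}$, and a false claim is worth at most $\varphi_{t-1}$.

Suppose that the tested claim is true. Then action $p$ has exit distribution $P_p$. An agent that always takes this action and always tells the truth gets independent coins of bias $1/2+\delta$. It succeeds with probability $\theta_+$ and is otherwise rejected. This achieves $\varphi_{t-1}+\theta_+\gamma_{t-1}=\varphi_t+\gamma_t$.

It remains to bound the probability of success by $\theta_+$ for a true claim and by $\theta_-$ for a false one. Use the corresponding sign in
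$$w(i,c)=\lambda+(1-\lambda)\Pr[c+\mathrm{Bin}(A-i,\tfrac12\pm\delta)>A/2].$$
This is at least $\lambda$ and is nondecreasing in $c$. We show by backward induction that, after $i$ passes with $c$ heads, the probability of success is at most $w(i,c)$. For $i=A$ this follows from step 3.

Suppose that exit $j$ has been drawn in pass $i+1$. If the agent names $p[j]$, its probability of success is at most
$$\alpha(p[j])\,w(i+1,c+1)+\bigl(1-\alpha(p[j])\bigr)\,w(i+1,c). \tag{3}$$
If it names anything else, it can succeed only if one of the remaining audits turns a false input into a true output. By Lemma 7 this has probability at most $Ak/q=\lambda$, which is again at most (3).

Now average (3) over $j$. By Lemma 6, the mean of $\alpha(p[j])$ is at most $1/2+\delta$ under every action. If the tested claim is false, action $p$ has the uniform exit distribution, so the mean is at most $1/2-\delta$ under every action. In either case the average is at most $w(i,c)$. Finally, $w(0,0)=\theta_\pm$. ∎

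To obtain a discounted MDP, let a state record the time, the number of heads, the tested claim and the current data of the test. All choices except the lookup are made one bit at a time, and an out-of-range name for $a$ is read as 1. A pass takes at most $7k\ell$ steps, so the outcome is decided before time
$$T=12rAk\ell .$$
Play then waits until time $T$ and enters an absorbing state. This state pays 1 per step after a win. All other rewards are 0. The value of a policy at the start is $\beta^TH$ times its probability of winning.

Make every state its own region. Lookup states have $d$ exits and all other states have at most two, so the coupling is $d$. The lookup states of level $t$ depend only on $F_t$. The claim states of level 0, for which both outcomes are declared as exits, depend only on $p_0$. Call these regions *private*. Nothing else in the MDP depends on the inputs.

### 5.5 The Lower Bound

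**Theorem 3** *Let $k$ be either $d$ or $\lceil\log d\rceil$, and suppose that $1\le r\le H/(12k\lceil\log X\rceil)$. For a sufficiently large absolute constant $C$, put*
$$B_k=X^{-3}\left(\frac X{Ck\Lambda^2r}\right)^{d/4}.$$
*Consider any $r$-round protocol that finds $\epsilon$-accurate policies for MDPs of coupling $d$.*

*(a) If $k=d$, then on some MDP some reply has at least $X^{-7}B_k$ bits.*

*(b) If $k=\lceil\log d\rceil$, then on some MDP with only $X^{O(\log d)}$ states, the replies have at least $B_k$ bits in total.*

**Proof:** Take $\ell=\lceil\log X\rceil$ and $\eta=\epsilon^{1/r}$. Let $A$ be the largest odd integer with $T=12rAk\ell\le H$, so that $A\ge H/(36rk\ell)$. Put
$$Y=\frac A{51200\,\eta^2\ln(8r)},\qquad M=\lfloor Y^{1/4}\rfloor .$$
Since $\ell\le2\Lambda$ and $\ln(8r)\le\Lambda$, we have $X/(Ck\Lambda^2r)\le Y\le X$.

If $M=0$, or if Lemma 6 gives $N<2$, then $B_k<1$ for large enough $C$. The theorem then says only that some communication is necessary, which is clear from a start state that must choose between two regions of unknown value. So assume that $M\ge1$ and $N\ge2$.

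We have $q\ge X\ge H$. Hence $q\ge\max(M,k)$ and $\lambda\le1/(4r)$, and the construction is well defined. The choice of $M$ gives
$$\delta^2A\ge200\,\eta^2\ln(8r). \tag{4}$$

*The wrong first action is costly.* Put $\Delta=m_+-m_-$, so that $\gamma_r=(1-\lambda)^r\Delta^r\ge\frac34\Delta^r$. Since $\beta^T\ge\beta^H\ge1/4$, Lemma 8 shows that the wrong first action loses at least $\frac3{16}\Delta^rH$. It is enough to show that $\Delta^r\ge6\epsilon$, for then the loss exceeds $\epsilon H$.

If $\eta>1/20$, then (4) and Hoeffding's inequality give $1-m_+=m_-\le e^{-2\delta^2A}\le1/(8r)$. Hence $\Delta^r\ge3/4\ge6\epsilon$.

If $\eta\le1/20$, write $A=2n+1$. The derivative of $\Pr[\mathrm{Bin}(A,\frac12+x)>A/2]$ with respect to $x$ is
$$A\binom{2n}n4^{-n}(1-4x^2)^n .$$
Since $\binom{2n}n4^{-n}\ge1/\sqrt{2A}$, this is at least $\sqrt{A/8}$ for $|x|\le1/(2\sqrt A)$. Together with (4), this gives
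$$\Delta\ge\min(\delta\sqrt A,\tfrac12)/\sqrt2\ge6\eta .$$
Again $\Delta^r\ge6\epsilon$.

*The protocol chases pointers.* Player $t$ simulates the private regions of level $t$ and writes their replies on the blackboard. Using the shared randomness, everyone can simulate the coordinator and the other regions, including the start state. With probability at least $2/3$, the action output at the start state is the right one and identifies $p_r$. By Lemmas 5 and 6, on some input the private regions send at least
$$\frac N{36r^2}\ge\frac{(M/8)^d}{36r^2d^2M^3}\ge128B_k$$
bits. The last step uses $M\ge Y^{1/4}/2$ and $r^2M^3\le X^3$, with $C$ large enough.

*Counting regions.* With the univariate encoding, a lookup state is specified by the time, the number of heads and four field elements. There are thus at most $2q^6\le128X^6$ private regions. Each replies $r\le X$ times, which proves (a).

With the multilinear encoding, every state is specified by the time, the number of heads and $O(k)$ field elements. The whole MDP has $q^{O(k)}=X^{O(\log d)}$ states, which proves (b). ∎

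Part (b) shows that the difficulty is not caused by a large high-level problem or by an uneven division of the communication. For fixed $a<1$, $r=\lceil H^a\rceil$ and large fixed $d$, the total communication must be $H^{\Omega(d)}$, although there are only $H^{O(\log d)}$ connecting states. Part (b) also identifies a setting in which caches of polynomial size save only logarithmic factors.

**Corollary 1** *Let $\epsilon=1/10$ and $d=\lceil\log H\rceil^2$, with $H$ large. Every protocol whose replies have at most $2^d$ bits needs $\Omega(H/(\log^2H\,\log\log H))$ rounds. In particular, this holds for replies of length polynomial in $H$ and $d$.*

**Proof:** Here $H\le X\le100H$, $\Lambda=O(\log H)$ and $k=\lceil\log d\rceil=O(\log\log H)$. If $r$ violates the hypothesis of Theorem 3, the claim is immediate. Otherwise part (b) gives $B_k\le X^{O(\log d)}\,r\,2^d=2^{O(d)}$. Raising this to the power $4/d$ gives $X/(k\Lambda^2r)=O(1)$. ∎

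Value iteration with $\Phi$ reaches this accuracy in $O(H)$ rounds, sending one number per entrance. Its number of rounds is therefore optimal up to logarithmic factors, even among protocols with far longer replies.

## 6 Conclusion

Complete decoupling and ordinary iteration are the two ends of a single trade-off. With $r$ rounds, the necessary message size is about $(H\epsilon^{-2/r}/r)^{d/4}$. Policy caches attain this size when their error is tied to the variance of the exit values and they are rebuilt around each new estimate. The lower bound shows that no other summary of a region improves the leading exponent, and that for a sufficiently large constant fan-out, rounds and message size cannot both be polylogarithmic in the horizon.

The bounds differ by an additive constant in the exponent. The lower bound is consequently uninformative for very small fan-out, such as rooms with two doors, and the exact exponent for each fixed $d$ remains open. The model also does not charge for solving the high-level problem. Finally, the hard MDPs are algebraic rather than geometric. Whether planar navigation problems permit a better exchange rate is a natural next question.
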